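\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}

\title{\textsc{Boundary null control of the degenerate heat equation as a limit
of internal controls: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the operator $\partial_t-\partial_x(x^\alpha\partial_x)$ on $(0,1)$,
with $0<\alpha<2$, and an initial state of finite energy. Ara\'ujo, Demarque and
Viana proved that suitable null controls acting in $(1-\ep,1)$ converge weakly,
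as $\ep\to0$, to a Dirichlet null control acting at $x=1$. We give a short proof
in which the states and the controls are defined by formulas, using a cut-off in
time, one Neumann series and a quadratic boundary layer. It needs no Carleman
estimate, no information on eigenfunctions and no earlier controllability
result. The states converge in $C^0([0,T];L^2(0,1))$ and the controls in the
natural dual norm, both with error $O(\sqrt\ep)$.
\end{abstract}

\section{Introduction and statement of the main result}\label{intro}

Fix $T>0$ and $\alpha\in(0,2)$. For $\ep\in(0,1)$, write
\[
Q=(0,T)\times(0,1),\qquad \omega_\ep=(1-\ep,1),\qquad
Q_\ep=(0,T)\times\omega_\ep,\qquad Pz=(x^\alpha z_x)_x .
\]
Let $Bz=z(0)$ in the \textbf{weakly degenerate} case $\alpha\in(0,1)$, and
$Bz=(x^\alpha z_x)(0)$ in the \textbf{strongly degenerate} case
$\alpha\in[1,2)$. We look for solutions $(u_\ep,h_\ep)$ of the internal null
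control problems
\begin{equation}\label{dcp}
\begin{cases}
u_{\ep t}-Pu_\ep=h_\ep\chi_{\omega_\ep} & \text{in } Q,\\
Bu_\ep(t)=0,\quad u_\ep(t,1)=0, & t\in(0,T),\\
u_\ep(0)=u_0,\quad u_\ep(T)=0 & \text{in } (0,1),
\end{cases}
\end{equation}
which tend, as $\ep\to0$, to a solution $(u,g)$ of the boundary null control
problem
\begin{equation}\label{bcp}
\begin{cases}
u_t-Pu=0 & \text{in } Q,\\
Bu(t)=0,\quad u(t,1)=g(t), & t\in(0,T),\\
u(0)=u_0,\quad u(T)=0 & \text{in } (0,1).
\end{cases}
\end{equation}

A limit of this kind was established by Fabre \cite{fabre} for the wave equation
and by Chaves-Silva, Puel and Santos \cite{CPS} for the heat equation. For
\eqref{dcp} and \eqref{bcp}, the result is due to Ara\'ujo, Demarque and Viana
\cite[Theorem 1.4]{ADV}. Their proof, the only earlier one that we know, follows
the plan of \cite{CPS}. They strengthen the Carleman estimate of \cite{ACF},
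derive from it an internal estimate with constant $O(\ep^{-3})$, obtain controls
from a weighted variational problem, and identify a weak limit by means of trace
inequalities.

Null controls for parabolic equations can also be constructed directly. The idea
of cutting off the free solution in time, and cancelling the error by a solution
supported in a time strip, goes back to Jones \cite{jones} and Littman
\cite{littman}; see also Guo and Littman \cite{GL}, who solve a Cauchy problem in
the space variable with Gevrey data. The related flatness method gives explicit
solutions of \eqref{bcp}. This was shown by Martin, Rosier and Rouchon \cite{MRR}
for a class of equations that includes $\alpha<1$, and by Moyano \cite{moyano}
for $1\le\alpha<2$. Both papers match an eigenfunction expansion with a second
series, which requires spectral estimates: these come from a Pr\"ufer
substitution in \cite{MRR} and from Bessel functions in \cite{moyano}. Our proof
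belongs to this direct tradition, but avoids the matching.

To state the result we need the spaces of \cite{ACF} and the notion of solution
used in \cite{ADV}. Functions are real valued, $\|\cdot\|_p$ is the norm of
$L^p=L^p(0,1)$, and $(\cdot,\cdot)$ is the inner product of $L^2$.

\begin{defn}[Weighted Sobolev spaces]
The space $H^1_\alpha$ consists of the functions $z\in L^2$ which are locally
absolutely continuous on $(0,1]$ and satisfy $x^{\alpha/2}z_x\in L^2$ and
$z(1)=0$. If $\alpha<1$, we also require that $z$ be absolutely continuous on
$[0,1]$, with $z(0)=0$. We put
$H^2_\alpha=\{z\in H^1_\alpha:\ x^\alpha z_x\in H^1(0,1)\}$ and
\[
\|z\|_{H^1_\alpha}^2=\|z\|_2^2+\|x^{\alpha/2}z_x\|_2^2,\qquad
\|z\|_{H^2_\alpha}^2=\|z\|_{H^1_\alpha}^2+\|Pz\|_2^2 .
\]
Finally,
$\W=H^1(0,T;L^2)\cap L^2(0,T;H^2_\alpha)\cap C^0([0,T];H^1_\alpha)$.
\end{defn}

Every $z\in H^2_\alpha$ satisfies $Bz=0$. Indeed, if $\alpha\ge1$ and the
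continuous function $x^\alpha z_x$ did not vanish at $0$, then
$x^\alpha z_x^2=x^{-\alpha}(x^\alpha z_x)^2$ would not be integrable.

\begin{defn}[Solutions by transposition]\label{transp}
Given $(F,z^T)\in L^2(Q)\times L^2$, let $z$ be the solution of
\begin{equation}\label{adj}
-z_t-Pz=F\ \text{ in } Q,\qquad Bz(t)=z(t,1)=0,\qquad z(T)=z^T .
\end{equation}
A pair $(u_\ep,h_\ep)\in L^2(Q)\times L^2(Q_\ep)$ solves \eqref{dcp} \emph{by
transposition} if, for all $(F,z^T)$,
\begin{equation}\label{tr-int}
\iint_Q u_\ep F\,dxdt=\iint_{Q_\ep}h_\ep z\,dxdt+(u_0,z(0)).
\end{equation}
A pair $(u,g)\in L^2(Q)\times L^2(0,T)$ solves \eqref{bcp} \emph{by
transposition} if, for all $(F,z^T)$,
\begin{equation}\label{tr-bd}
\iint_Q uF\,dxdt=-\int_0^T g(t)z_x(t,1)\,dt+(u_0,z(0)).
\end{equation}
\end{defn}

Our boundary controls vanish near $t=T$, so the boundary integral in
\eqref{tr-bd} will be well defined for every $z^T\in L^2$. Throughout, $C$
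denotes a constant that depends only on $\alpha$ and $T$.

\begin{thm}\label{main}
Let $\alpha\in(0,2)$, $T>0$ and $u_0\in H^1_\alpha$. There are
$u\in C^0([0,T];L^2)$, $g\in C_c^\infty(0,T)$ and pairs
$(u_\ep,h_\ep)\in\W\times L^2(Q_\ep)$, $\ep\in(0,1)$, with the following
properties.
\begin{itemize}
\item[(a)] Each $(u_\ep,h_\ep)$ solves \eqref{dcp}, almost everywhere and by
transposition, and
\[
\|h_\ep\|_{L^2(Q_\ep)}\le C\ep^{-3/2}\|u_0\|_2 .
\]
\item[(b)] The pair $(u,g)$ solves \eqref{bcp} by transposition. Moreover,
\begin{equation}\label{conv-u}
\max_{0\le t\le T}\|u_\ep(t)-u(t)\|_2\le C\sqrt\ep\,\|u_0\|_2
\end{equation}
and, for every $z\in L^2(0,T;H^2_\alpha)$,
\begin{equation}\label{conv-h}
\left|\iint_{Q_\ep}h_\ep z\,dxdt+\int_0^Tg(t)z_x(t,1)\,dt\right|
\le C\sqrt\ep\,\|u_0\|_2\,\|z\|_{L^2(0,T;H^2_\alpha)} .
\end{equation}
\end{itemize}
\end{thm}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 1.4]{ADV}. There the limit state lies
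in the larger space $C^0([0,T];(H^1_\alpha)')\cap L^2(Q)$, and the states
converge weakly in $L^2(Q)$. The convergence of the controls is written there as
$h_\ep\rightharpoonup g$ in $L^2(0,T;H^2_\alpha)$. Its meaning, specified in
\cite[Lemma 4.2]{ADV}, is that the control terms of \eqref{tr-int} converge to
that of \eqref{tr-bd} weakly as functionals on this space. By \eqref{conv-h} they
converge in norm, and no subsequence is needed. Also, the definition of
$H^2_\alpha$ printed in \cite{ADV} has $x^{\alpha/2}z_x$ in place of
$x^\alpha z_x$. This is a misprint: the space above is the one of \cite{ACF}, and
the one used in the proofs of \cite{ADV}.
\end{rem}

Here is the whole construction. Let $v$ be the uncontrolled solution, $\theta$ a
Gevrey cut-off in time, $K$ the right inverse of $P$ obtained by integrating
twice from $x=0$, and $\rho_\ep(x)=\ep^{-2}(x-1+\ep)_+^2$. We take
\[
u=\theta v+\sum_{n\ge0}K^{n+1}\partial_t^n(\theta'v),\qquad g=u(\cdot,1),\qquad
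u_\ep=u-g\rho_\ep,\qquad h_\ep=g\,P\rho_\ep-g'\rho_\ep .
\]
The series converges because $K^n$ gains a factor $(n!)^{-2}$, while
$\partial_t^n$ costs only $(n!)^{3/2}$. Since $\ep$ enters only through
$\rho_\ep$, no observability inequality uniform in $\ep$ is required, and the
passage to the limit is one application of Green's formula.

The ingredients are classical. The first formula carries out the Jones--Littman
scheme, and our bound on $K^n$ is the computation used for the generating
functions in \cite{MRR,moyano}. Subtracting $g(t)\rho(x)$ is the usual way to
remove a boundary datum, as in \cite[Corollary 2.2]{moyano}, and it is well known
that boundary controls yield internal controls on a fixed region, as in
\cite[Corollary 1.2]{MRR}. The simplification comes from two choices. We apply
the powers of $K$ to the error $\theta'v$ itself, which removes the spectral
analysis and gives one formula for all $\alpha\in(0,2)$. We then concentrate
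$\rho$ at $x=1$, which removes the compactness argument.

Section \ref{pre} contains three elementary lemmas. The states and controls are
built in Section \ref{family}, and Theorem \ref{main} is proved in Section
\ref{proof}. Section \ref{further}, which is not needed for the proof, treats
other families of controls and, for $\alpha<1$, a control at $x=0$.

\section{Preliminaries}\label{pre}

The only result on degenerate equations that we quote is the standard
well-posedness theorem; see \cite{ACF}, and also \cite{CMP}.

\begin{prop}\label{wp}
The operator $A$ given by $Az=Pz$ on $D(A)=H^2_\alpha$ is self-adjoint and
nonpositive in $L^2$. If $y_0\in H^1_\alpha$ and $F\in L^2(Q)$, then
$y(t)=e^{tA}y_0+\int_0^te^{(t-s)A}F(s)\,ds$ belongs to $\W$ and satisfies
$y_t-Py=F$ almost everywhere in $Q$.
\end{prop}

For $y_0\in L^2$ the solution is defined by the same formula, and \eqref{adj} is
understood in this way after reversing time. By the spectral theorem,
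$t\mapsto e^{tA}y_0$ is smooth on $(0,\infty)$ with values in each $D(A^m)$.
Since $s^ne^{-s}\le n!$ for $s\ge0$, we also have
\begin{equation}\label{analytic}
\|A^ne^{tA}y_0\|_2\le n!\,t^{-n}\|y_0\|_2\qquad(t>0,\ n\ge0).
\end{equation}

\subsection{A bound in the supremum norm}

\begin{lem}\label{sup}
There is an integer $m\ge1$, depending only on $\alpha$, such that
$\|z\|_\infty\le C\|A^mz\|_2$ for all $z\in D(A^m)$.
\end{lem}

\begin{proof}
Let $z\in D(A)$. If $\alpha<1$, then $x^\alpha z_x$ vanishes somewhere, by
Rolle's theorem. Hence $|z_x(y)|\le y^{-\alpha}\|Az\|_2$, and integration gives
the claim with $m=1$.

If $\alpha\ge1$, then $y^\alpha z_x(y)=\int_0^yAz\,dx$. Let
$2\le p<q\le\infty$ and suppose that $Az\in L^p$. H\"older's inequality gives
$|z_x(y)|\le y^{1-1/p-\alpha}\|Az\|_p$. Since $z(x)=-\int_x^1z_x(y)\,dy$,
Minkowski's integral inequality yields
\[
\|z\|_q\le\int_0^1y^{1/q}|z_x(y)|\,dy
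\le\|Az\|_p\int_0^1y^{1-\alpha-(1/p-1/q)}\,dy .
\]
The last integral is finite when $1/p-1/q<2-\alpha$. Choose $m$ with
$1/(2m)<2-\alpha$. For $z\in D(A^m)$, apply the inequality to $A^jz$ with
$1/q=j/(2m)$ and $1/p=(j+1)/(2m)$, successively for $j=m-1,\dots,0$.
\end{proof}

\subsection{A cut-off in time}

We call a smooth function $f$ of $t$, with values in $\R$ or in $L^\infty$,
\emph{Gevrey with constants $(M,R)$} if
\[
\|f^{(n)}(t)\|\le MR^n(n!)^{3/2}\qquad\text{for all $t$ and all $n\ge0$}.
\]
By the Leibniz rule and the inequality $k!(n-k)!\le n!$, a product of Gevrey
functions with constants $(M_1,R_1)$ and $(M_2,R_2)$ is Gevrey with constants
$(M_1M_2,R_1+R_2)$. We recall the proof of the following standard fact.

\begin{lem}\label{cut}
There is $\theta\in C^\infty(\R)$ such that $\theta(t)=1$ for $t\le T/3$,
$\theta(t)=0$ for $t\ge2T/3$, and $\theta'$ is Gevrey.
\end{lem}

\begin{proof}
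Let $\phi\in C^\infty(\R)$ equal $e^{-1/t^2}$ for $t>0$ and $0$ for $t\le0$. Fix
$t>0$ and put $s=4/(9t^2)$. On the complex circle $|\zeta-t|=t/2$ we have
$|\arg\zeta|\le\pi/6$ and $|\zeta|\le3t/2$, so
$\operatorname{Re}\zeta^{-2}\ge s/2$. Cauchy's estimate gives
\[
|\phi^{(n)}(t)|\le n!\,(2/t)^ne^{-s/2}=3^nn!\,(s^ne^{-s})^{1/2}\le3^n(n!)^{3/2}.
\]
Take $\theta(t)=c\int_t^\infty\phi(\tau-T/3)\,\phi(2T/3-\tau)\,d\tau$, with $c$
chosen so that $\theta(0)=1$.
\end{proof}

\subsection{A right inverse of the degenerate operator}

For $f\in L^\infty$, define
\[
(Kf)(x)=\int_0^xy^{-\alpha}\int_0^yf(s)\,ds\,dy .
\]
Then $|(Kf)_x|\le x^{1-\alpha}\|f\|_\infty$. As $\alpha<2$, the function $Kf$ is
absolutely continuous on $[0,1]$, and
\begin{equation}\label{K}
(Kf)(0)=0,\qquad \|x^{\alpha/2}(Kf)_x\|_2\le\|f\|_\infty,\qquad
x^\alpha(Kf)_x=\int_0^xf\,ds,\qquad PKf=f .
\end{equation}
Thus $Kf$ meets every requirement for membership in $H^2_\alpha$, except that it
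need not vanish at $x=1$.

\begin{lem}\label{volterra}
Let $\beta=2-\alpha$. For all $f\in L^\infty$ and $n\ge0$,
\[
\|K^nf\|_\infty\le\frac{(2/\beta^2)^n}{(n!)^2}\,\|f\|_\infty .
\]
\end{lem}

\begin{proof}
For $j\ge1$ we have $(j-1)\beta+1\ge(j-\frac12)\beta\ge j\beta/2$, and so
\[
K\big(x^{(j-1)\beta}\big)=\frac{x^{j\beta}}{j\beta\,((j-1)\beta+1)}
\le\frac{2}{\beta^2j^2}\,x^{j\beta}.
\]
Since $K$ preserves order, induction gives
$|K^nf(x)|\le(2/\beta^2)^n(n!)^{-2}x^{n\beta}\|f\|_\infty$.
\end{proof}

\section{Explicit null controls for the degenerate problem}\label{family}

Fix $u_0\in H^1_\alpha$, and put $v(t)=e^{tA}u_0$ and $J=[T/3,2T/3]$. The
function $\theta v$ goes from $u_0$ to $0$, but it solves the equation only up to
the error $\theta'v$. The next lemma lets us cancel this error without changing
anything at times outside $J$.

\begin{lem}\label{series}
There is $\psi\in C^\infty([0,T];L^\infty)$, vanishing for $t\notin J$, such that
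\[
\psi-K\psi_t=\theta'v\qquad\text{and}\qquad
\|\psi\|_{C^1([0,T];L^\infty)}\le C\|u_0\|_2 .
\]
\end{lem}

\begin{proof}
By Lemma \ref{sup}, $v$ is smooth on $(0,\infty)$ with values in $L^\infty$. For
$t\ge T/3$, estimate \eqref{analytic} and the inequality
$(n+m)!\le2^{n+m}n!\,m!$ give
\[
\|\partial_t^nv(t)\|_\infty\le C\|A^{n+m}v(t)\|_2\le C(6/T)^n\,n!\,\|u_0\|_2 .
\]
Hence $f=\theta'v$, which vanishes for $t\notin J$, is an $L^\infty$-valued
Gevrey function with constants $(C\|u_0\|_2,R)$, where $R$ depends only on $T$.
Set
\[
\psi=\sum_{n\ge0}K^n\partial_t^nf .
\]
For each fixed $k\ge0$, Lemma \ref{volterra} gives
\[
\max_{0\le t\le T}\|K^n\partial_t^{n+k}f(t)\|_\infty
\le C\|u_0\|_2\,(2/\beta^2)^nR^{n+k}\,\frac{((n+k)!)^{3/2}}{(n!)^2}.
\]
The right-hand side is summable in $n$ by the ratio test, the ratio being
$O(n^{-1/2})$. So the series and all its time derivatives converge uniformly.
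This proves that $\psi$ is smooth and vanishes for $t\notin J$, and the cases
$k=0,1$ give the bound. Finally,
$K\psi_t=\sum_{n\ge1}K^n\partial_t^nf=\psi-f$.
\end{proof}

Now define
\begin{equation}\label{def-u}
u=\theta v+K\psi,\qquad g(t)=(K\psi(t))(1).
\end{equation}
Then $u\in C^0([0,T];L^2)$, $u(0)=u_0$, and $u(t)=0$ for $t\ge2T/3$. Since
$v_t=Pv$ and $PK\psi=\psi$,
\begin{equation}\label{eq-u}
u_t-Pu=\theta'v+K\psi_t-\psi=0 .
\end{equation}
The function $g$ is smooth, vanishes outside $J$, and satisfies
\begin{equation}\label{bound-g}
\|g\|_{C^1([0,T])}\le C\|u_0\|_2 .
\end{equation}

It remains to move the control into $\omega_\ep$. The function
$\rho_\ep(x)=\ep^{-2}(x-1+\ep)_+^2$ belongs to $W^{2,\infty}(0,1)$ and vanishes
on $[0,1-\ep]$. On $\omega_\ep$ we have $0\le\rho_\ep\le1$ and
$P\rho_\ep=2\ep^{-2}\big(x^\alpha+\alpha x^{\alpha-1}(x-1+\ep)\big)$, where
$0\le x-1+\ep\le x$. Therefore
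\begin{equation}\label{rho}
\rho_\ep(1)=1,\qquad \|\rho_\ep\|_2\le\sqrt\ep,\qquad
\|P\rho_\ep\|_2\le6\,\ep^{-3/2}.
\end{equation}
Define
\begin{equation}\label{def-ue}
u_\ep(t,x)=u(t,x)-g(t)\rho_\ep(x),\qquad
h_\ep(t,x)=g(t)\,P\rho_\ep(x)-g'(t)\rho_\ep(x).
\end{equation}
Note that $h_\ep$ vanishes almost everywhere outside $J\times\omega_\ep$.

\section{Proof of the main result}\label{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By \eqref{K}, Lemma \ref{volterra} and $\rho_\ep(1)=1$, the operator
$K_\ep f=Kf-(Kf)(1)\rho_\ep$ is bounded from $L^\infty$ to $H^2_\alpha$. Since
$v\in\W$ by Proposition \ref{wp}, we get
\[
u_\ep=\theta v+K_\ep\psi\in\W .
\]
In particular, $u_\ep$ satisfies both boundary conditions in \eqref{dcp}. Also
$u_\ep(0)=u_0$, $u_\ep(t)=0$ for $t\ge2T/3$, and \eqref{eq-u} gives
$u_{\ep t}-Pu_\ep=h_\ep$. The bound on $h_\ep$ follows from \eqref{bound-g} and
\eqref{rho}.

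Let $z$ solve \eqref{adj}. By Proposition \ref{wp}, $z$ is the sum of
$e^{(T-t)A}z^T$ and an element of $\W$, so
\begin{equation}\label{reg-z}
z\in H^1(0,2T/3;L^2)\cap L^2(0,2T/3;H^2_\alpha).
\end{equation}
On $(0,2T/3)$, the symmetry of $A$ gives
\[
\frac{d}{dt}(u_\ep,z)=(Au_\ep+h_\ep,z)-(u_\ep,Az+F)=(h_\ep,z)-(u_\ep,F).
\]
Integrating over this interval, after which $u_\ep$ and $h_\ep$ vanish, we obtain
\eqref{tr-int}.

\medskip
(b) Since $u-u_\ep=g\rho_\ep$, estimate \eqref{conv-u} follows from
\eqref{bound-g} and \eqref{rho}. Let $z\in H^2_\alpha$. We have $z(1)=0$ and
$\rho_\ep(1)=1$, while $\rho_\ep$ and $\rho_\ep'$ vanish at $1-\ep$. Green's
formula on $\omega_\ep$ therefore reads
\begin{equation}\label{green}
(P\rho_\ep,z)-(\rho_\ep,Pz)
=\Big[x^\alpha(\rho_\ep'z-\rho_\ep z_x)\Big]_{1-\ep}^{1}=-z_x(1).
\end{equation}
In particular, $z\mapsto z_x(1)$ is continuous on $H^2_\alpha$. For
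$z\in L^2(J;H^2_\alpha)$, formulas \eqref{def-ue} and \eqref{green} give the
identity
\begin{equation}\label{key}
\iint_{Q_\ep}h_\ep z\,dxdt+\int_0^Tg(t)z_x(t,1)\,dt
=\int_J\big(\rho_\ep,\ g\,Pz-g'z\big)\,dt .
\end{equation}
By \eqref{bound-g} and \eqref{rho}, the right-hand side is at most
$C\sqrt\ep\,\|u_0\|_2\|z\|_{L^2(J;H^2_\alpha)}$ in absolute value. This proves
\eqref{conv-h}.

By \eqref{reg-z}, the last bound applies to every solution of \eqref{adj}.
Together with \eqref{conv-u}, it allows us to let $\ep\to0$ in \eqref{tr-int},
and the result is \eqref{tr-bd}.
\end{proof}

\section{Further extensions}\label{further}

\subsection{Other families of internal controls}

Theorem \ref{main}, like \cite[Theorem 1.4]{ADV}, asserts the existence of one
convergent family. The family in \cite{ADV} is defined by a variational problem,
and ours is not. However, a bound of the size found in Theorem \ref{main}(a) is
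enough for weak convergence. Thus, for $u_0\in H^1_\alpha$, the next proposition
applies to the null controls of least $L^2(Q_\ep)$ norm among those that vanish
for $t>2T/3$.

\begin{prop}
Let $u_0\in L^2$. For $0<\ep\le1/2$, let $(y_\ep,k_\ep)$ solve \eqref{dcp} by
transposition, with $k_\ep=0$ for $t>2T/3$ and
$\|k_\ep\|_{L^2(Q_\ep)}\le M\ep^{-3/2}$ for a fixed $M$. Then \eqref{bcp} has a
solution by transposition $(y,\gamma)$ such that, along a sequence $\ep\to0$, we
have $y_\ep\rightharpoonup y$ in $L^2(Q)$ and
\[
\iint_{Q_\ep}k_\ep z\,dxdt\longrightarrow-\int_0^T\gamma(t)z_x(t,1)\,dt
\qquad\text{for all } z\in L^2(0,T;H^2_\alpha).
\]
\end{prop}

\begin{proof}
The functions $\gamma_\ep(t)=\int_{\omega_\ep}(1-x)k_\ep(t,x)\,dx$ satisfy
$\|\gamma_\ep\|_{L^2(0,T)}\le M$. Along a sequence, they converge weakly to some
$\gamma$ that vanishes for $t>2T/3$. Restriction is continuous from $H^2_\alpha$
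to $H^2(1/2,1)$, so Taylor's formula gives
$|z(x)+(1-x)z_x(1)|\le C(1-x)^{3/2}\|z\|_{H^2_\alpha}$ for $x\ge1/2$. By the
Cauchy--Schwarz inequality,
\[
\left|\iint_{Q_\ep}k_\ep z\,dxdt+\int_0^T\gamma_\ep(t)z_x(t,1)\,dt\right|
\le CM\sqrt\ep\,\|z\|_{L^2(0,2T/3;H^2_\alpha)} .
\]
This gives the convergence of the control terms, which by \eqref{reg-z} also
holds for all solutions of \eqref{adj}. By \eqref{tr-int},
$\iint_Qy_\ep F\,dxdt$ then converges for every $F\in L^2(Q)$. Hence $y_\ep$ has
a weak limit $y$, by the uniform boundedness principle, and $(y,\gamma)$
satisfies \eqref{tr-bd}.
\end{proof}

\subsection{A control at the degenerate endpoint}

It is asked in \cite[Section 5.3]{ADV} whether the theorem has an analogue at
$x=0$. For $\alpha<1$, boundary null controllability from that endpoint is due to
Gueye \cite{gueye}; see also \cite{MRR}. In this range our argument also gives
the limit.

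\begin{prop}
Let $\alpha\in(0,1)$. Take $\omega_\ep=(0,\ep)$, replace the boundary conditions
in \eqref{bcp} by $u(t,0)=g(t)$ and $u(t,1)=0$, and replace $z_x(t,1)$ by
$-(x^\alpha z_x)(t,0)$ in \eqref{tr-bd} and \eqref{conv-h}. Then Theorem
\ref{main} remains true, with
$\|h_\ep\|_{L^2(Q_\ep)}\le C\ep^{\alpha-3/2}\|u_0\|_2$.
\end{prop}

\begin{proof}
Use instead $(Kf)(x)=\int_x^1y^{-\alpha}\int_y^1f(s)\,ds\,dy$. Then $PKf=f$,
$(Kf)(1)=0$ and $|(Kf)_x|\le x^{-\alpha}\|f\|_\infty$. Since $\alpha<1$, the
function $Kf$ meets every requirement for membership in $H^2_\alpha$, with norm
at most $C\|f\|_\infty$, except that it need not vanish at $0$. The function
$r(x)=\int_x^1y^{-\alpha}dy$ satisfies $-r'=x^{-\alpha}\ge1$, so
$K(r^j)\le r^{j+2}/((j+1)(j+2))$ for $j\ge0$. It follows that
\[
\|K^nf\|_\infty\le\frac{r(0)^{2n}}{(2n)!}\|f\|_\infty
\le\frac{(1-\alpha)^{-2n}}{(n!)^2}\|f\|_\infty ,
\]
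which replaces Lemma \ref{volterra} in the proof of Lemma \ref{series}. Put
$u=\theta v+K\psi$ and $g(t)=(K\psi(t))(0)$.

Fix a smooth $\rho:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on
$[1,\infty)$, and let $\rho_\ep(x)=\rho(x/\ep)$. In place of \eqref{rho} and
\eqref{green}, scaling and Green's formula give
\[
\rho_\ep(0)=1,\qquad\|\rho_\ep\|_2\le\sqrt\ep,\qquad
\|P\rho_\ep\|_2\le C\ep^{\alpha-3/2},\qquad
(P\rho_\ep,z)-(\rho_\ep,Pz)=(x^\alpha z_x)(0)
\]
for $z\in H^2_\alpha$. Define $(u_\ep,h_\ep)$ by \eqref{def-ue}. The argument of
Section \ref{proof} now applies with $K_\ep f=Kf-(Kf)(0)\rho_\ep$.
\end{proof}

This proof uses the integrability of $x^{-\alpha}$, and we make no claim about a
control at $x=0$ when $\alpha\ge1$.

\end{document}
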